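\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\re{\mathbb R}
\def\ep{\varepsilon}
\def\intC{{\rm int}(C)}

\begin{document}

\title{\Large\bf The oracle complexity of vector quasi-equilibrium problems with a weak dual solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extragradient method for vector quasi-equilibrium problems is known to converge when a strong dual problem is solvable, whatever the ordered Banach space $Y$ of values. We determine the cost of assuming only that the weak dual problem is solvable. For Lipschitz problems in a Hilbert space, the number of queries needed to find an $\ep$-solution is polynomial in $1/\ep$ if $\dim Y=1$, is $\exp(\Theta(\ep^{-2}))$ if $2\le\dim Y<\infty$, and is unbounded if $\dim Y=\infty$. The exponent is controlled by a metric entropy of the ordering cone. Up to absolute constants, it is $m\ep^{-2}$ for the Lorentz cone in $\re^m$, but only $\sqrt m\,\ep^{-2}$ for the orthant $\re^m_+$ with $2\le m\le\ep^{-4}$. The upper bounds are deterministic, and these lower bounds also hold for randomized methods.
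\end{abstract}

\medskip
{\bf AMS Classification Number:} 90C29, 90C33, 90C60.

\section{Introduction}

Let $K$ be a nonempty, closed and convex subset of a Hilbert space $E$, and let $T$ be a multivalued mapping from $K$ into itself. Let $Y$ be a real Banach space ordered by a closed, convex and pointed cone $C$ with nonempty interior. Given $f:K\times K\to Y$, the {\it vector quasi-equilibrium problem} asks for $x^*\in T(x^*)$ such that
\begin{equation}\label{vqep}
f(x^*,y)\notin-\intC,\qquad\forall y\in T(x^*).
\end{equation}
The Minty condition of the scalar theory has two vector versions, which ask that one of the following sets be nonempty:
\begin{align*}
DS(f,T)&=\{x\in T(x): f(y,x)\in -C,\ \forall y\in K\},\\
WDS(f,T)&=\{x\in T(x): f(y,x)\notin\intC,\ \forall y\in K\}.
\end{align*}
We call their elements {\it strong} and {\it weak dual solutions}. For $T\equiv K$, the second set is the usual dual of \eqref{vqep} in existence theory (see \cite{Gia}, \cite{Las}). It is unrelated to the ``weak Minty condition'' of min-max optimization.

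The two sets coincide when $Y=\re$, but in general they are far apart. If $T\equiv K$ and $f(x,y)=G(y)-G(x)$, then $WDS(f,T)$ is the set of weakly efficient points of $G$, whereas a point of $DS(f,T)$ must minimize all the criteria at once.

Iusem and Mohebbi \cite{IM} extended Korpelevich's extragradient method \cite{Kor} to vector equilibrium problems with $Y=\re^m$. Mohebbi \cite{Moh} allowed a quasi-nonexpansive $T$ and an arbitrary $Y$, and proved strong convergence when $DS(f,T)\ne\emptyset$. Both methods compute an extragradient point $y^k$ and cut with the convex set
\begin{equation}\label{cut}
\{u: f(y^k,u)\in-C\}.
\end{equation}
This cut keeps the strong dual solutions, but it may remove the weak ones. The geometry of $(Y,C)$ plays no part in the analysis of \cite{Moh}. We ask: {\it how hard is \eqref{vqep} when only a weak dual solution exists, and how does the answer depend on $(Y,C)$?}

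In the scalar case a dual solution makes the problem tractable. The extragradient method solves Lipschitz variational inequalities with $O(\ep^{-2})$ evaluations \cite{DL}. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} gave a method polynomial in the dimension and in $\log(1/\ep)$. They also showed, by hiding it at a vertex of a cube, that the dual solution itself is hard to find. Without a dual solution, the primal problem needs exponentially many queries in the dimension (\cite{HPV}, \cite{Bab}). Polynomial lower bounds for multiobjective optimization are given in \cite{Sam}. We know of no published complexity bounds for the question above.

Let $N(\ep)$ be the number of queries needed to find an $\ep$-solution of a normalized Lipschitz problem with $WDS(f,T)\neq\emptyset$ (Definition \ref{defN}). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. For $\ep$ below an absolute constant, we prove the following.
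\begin{itemize}
\item[i)] If $2\le\dim Y=m<\infty$, then $\ep^{-2}\lesssim\log N(\ep)\lesssim m\ep^{-2}$. Thus two criteria already make the problem exponentially hard.
\item[ii)] If $\dim Y=\infty$, then $N(\ep)=\infty$ for every cone. In contrast, a strong dual solution gives a polynomial bound independent of $(Y,C)$.
\item[iii)] For the orthant $\re^m_+$ with $m\ge2$,
$$
\log N(\ep)\asymp
\begin{cases}\sqrt m\,\ep^{-2}&\text{if } m\le\ep^{-4},\\
\ep^{-4}\log(2m\ep^4)&\text{if } m>\ep^{-4}.\end{cases}
$$
\item[iv)] For the Lorentz cone in $\re^m$ with $m\ge2$, we have $\log N(\ep)\asymp m\ep^{-2}$. For the positive semidefinite matrices of order $d$ with $2\le d\le\ep^{-4}$, we have $\log N(\ep)\asymp d^{3/2}\ep^{-2}$.
\end{itemize}
The hard problems have $T\equiv K$ and satisfy the standing assumptions B1--B4 of \cite{Moh}.

Section \ref{s2} describes the model and the entropy of a cone. Section \ref{s3} presents the method and proves general upper and lower bounds. Section \ref{s4} evaluates them for particular cones, and shows that the polynomial bound of \cite{AFSZ} does not extend to two criteria in finite dimension.

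\section{Preliminaries}\label{s2}

Except in Example \ref{exfin}, $E=\ell^2$. Hilbert norms are written $|\cdot|$, closed balls $B(z,\rho)$, and metric projections $P_W$. Fix $e\in\intC$ and put
$$
\sigma(a)=\min\{s\in\re: se-a\in C\},\qquad \|a\|=\max\{\sigma(a),\sigma(-a)\}.
$$
These are the Gerstewitz functional and the order unit norm. All norms on $Y$, and of operators into $Y$, refer to the latter. The functional $\sigma$ is sublinear and $1$-Lipschitz, and $\sigma(a+se)=\sigma(a)+s$. Moreover, $\sigma(a)<0$ if and only if $a\in-\intC$. For $C=\re^m_+$ we take $e=(1,\dots,1)$, so that $\sigma(a)=\max_ia_i$ and $Y=\ell^m_\infty$.

We consider problems with the following properties.
\begin{itemize}
\item[P1:] $K\subset B(0,1)$ is nonempty, closed and convex.
\item[P2:] $f(x,y)=F(x)(y-x)$, where the linear operators $F(x):E\to Y$ satisfy $\|F(x)\|\le1$ and $\|F(x)-F(x')\|\le|x-x'|$ for $x,x'\in K$.
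\item[P3:] $T$ has nonempty, closed and convex values in $K$, and $|p-P_{T(x)}x|\le|p-x|$ whenever $x\in K$ and $p\in T(p)$.
\item[P4:] $WDS(f,T)\ne\emptyset$. That is, some $x^*\in T(x^*)$ satisfies
\begin{equation}\label{wd}
\sigma\big(F(y)(y-x^*)\big)\ge0,\qquad\forall y\in K.
\end{equation}
\end{itemize}
Condition P3 is the quasi-nonexpansiveness of \cite{Moh}, for the Hilbert distance.

\begin{definition}\label{defN}
A point $x\in K$ is an {\it $\ep$-solution} if ${\rm dist}(x,T(x))\le\ep$ and $f(x,y)+\ep e\notin-\intC$ for all $y\in T(x)$. A {\it method} knows $Y,C,e,K$ and $\ep$. It adaptively queries points $x\in K$ and receives $F(x)$ and $T(x)$; all other computation is free. We denote by $N(\ep)$ the least worst-case number of queries of a deterministic method which returns an $\ep$-solution of every problem satisfying P1--P4.
\end{definition}

\begin{remark}
The upper bounds also apply to nonlinear bifunctions. Suppose that $f(x,x)=0$ and that $f(x,\cdot)$ is $C$-convex, with a G\^ateaux derivative $F(x)$ at $x$ obeying the bounds in P2. Then $f(x,y)-F(x)(y-x)\in C$. So a weak dual solution for $f$ is one for the linearization, and an $\ep$-solution for the linearization is one for $f$.
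\end{remark}

A family of points is {\it $r$-separated} if its mutual distances are at least $r$.

\begin{definition}
Let $Z$ be a subspace of $Y$. Let $H_Z(r)$ be the supremum of $\log\#A$ over the finite sets $A\subset B(0,1)$ such that $(Ua)_{a\in A}$ is $r$-separated for some linear $U:E\to Z$ with $\|U\|\le1$. Put
$$
\Lambda_Z(\eta)=\sup_{r\ge\eta}\,rH_Z(r).
$$
We call $Z$ {\it balanced} if $Z\ne\{0\}$ and $\|a\|\le2\sigma(a)$ for all $a\in Z$.
\end{definition}

Note that $H_Z(r)=0$ for $r>2$, and that $H_Z(2)\ge\log2$ if $Z\ne\{0\}$. Part (ii) of the next proposition is due to Carl and Pajor \cite{CP}. We include the standard Gaussian proof.

\begin{proposition}\label{ent}
Let $\dim Y=m<\infty$.\\
i) $H_Y(r)\le m\log(1+2/r)$ and $H_Y(r)\le H_Y(r_0)+m\log(1+2r_0/r)$ for all $r,r_0>0$.\\
ii) If $Y=\ell_\infty^m$, then $H_Y(r)\le7r^{-2}\log(2+mr^2)$.
\end{proposition}

\begin{proof}
i) By comparison of volumes, a ball of radius $r_0$ in $Y$ contains at most $(1+2r_0/r)^m$ points which are $r$-separated. Apply this to the unit ball, and to the balls centered at a maximal $r_0$-separated subset of $U(A)$.

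ii) Let $\gamma$ be the standard Gaussian measure on the span of $A$, and let $V=\{u:\|Uu\|<r/2\}$ in that span. For $\lambda>0$, the sets $\lambda(a+V)$, $a\in A$, are disjoint. As $V$ is symmetric, each has measure at least $\exp(-\lambda^2/2)\gamma(\lambda V)$. By \v Sid\'ak's inequality \cite{Sid}, the measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\gamma(\lambda V)\ge(1-\exp(-\lambda^2r^2/8))^m$. Taking $\lambda^2=8r^{-2}\log(2+mr^2)$ gives $\log\#A\le4r^{-2}\log(2+mr^2)+2r^{-2}$.
\end{proof}

We need two classical results from the geometry of Banach spaces.

\begin{theorem}[Benyamini and Sternfeld \cite{BS}]\label{BS}
There is a Lipschitz retraction of the unit ball of $\ell^2$ onto its unit sphere.
\end{theorem}

\begin{theorem}[Dvoretzky, Milman; see \cite{MS}]\label{DM}
Every infinite dimensional normed space has, for each $n$, an $n$-dimensional subspace with a Euclidean norm such that $|a|/2\le\|a\|\le|a|$. For each $k$ there is $n$ such that every $1$-Lipschitz function on the unit sphere of $\re^n$ is within $1/8$ of its median on the unit sphere of some $k$-dimensional subspace.
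\end{theorem}

\begin{proposition}\label{bal}
If $\dim Y\ge2$, then $Y$ has a balanced subspace. If $\dim Y=\infty$, then $Y$ has balanced subspaces $Z$ with $H_Z(1/2)$ arbitrarily large.
\end{proposition}

\begin{proof}
Take $a\notin\re e$ and put $a'=a-\frac12(\sigma(a)-\sigma(-a))e$. Then $\sigma(a')=\sigma(-a')$, so $\re a'$ is balanced.

Let $\dim Y=\infty$, fix $k$, and take $n$ and an $n$-dimensional subspace as in Theorem \ref{DM}. On its Euclidean unit sphere, $\sigma$ is $1$-Lipschitz and $\max\{\sigma(a),\sigma(-a)\}\ge1/2$. So its median $\mu$ is at least $1/2$. On the sphere of some $k$-dimensional subspace $Z$ we have $|\sigma-\mu|\le1/8$. Since $\mu+1/8\le2(\mu-1/8)$, this subspace is balanced. An orthonormal basis of $Z$ shows that $H_Z(1/2)\ge\log k$.
\end{proof}

\section{Extragradient method with guesses and complexity bounds}\label{s3}

We first define the {\bf Extragradient Method with Guesses (EMG)}, for $\dim Y<\infty$ and $0<\ep\le1$. It projects a fixed point onto shrinking convex sets, a device which goes back to Haugazeau \cite{Hau} and is also used in \cite{Moh}. In place of the cut \eqref{cut}, it guesses the value of a linear operator at $x^*$. The operators are increments of $F$ on dyadic scales, as in a chaining argument. The guesses are random for now, and will later be enumerated.

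\medskip\noindent{\bf 1. Initialization.}
Let $L$ be the least integer with $2^{-L}\le\ep^2/16$. Take $p_0,\dots,p_{L+1}>0$ with sum at most $1$, and put
\begin{equation}\label{par}
\rho_l=2^{-l/2},\qquad\eta_l=2^{-10}\ep^2(p_l+2^{-l/4}),\qquad\text{so that}\quad\sum_{l=0}^{L+1}\eta_l\le\frac{\ep^2}{128}.
\end{equation}
The method keeps a closed convex set $W$, the point $z=P_W(0)$, and a list of {\it anchors} $a^0,a^1,\dots$. At the start $W=K$ and the list is empty. We set $F(a^{-1})=0$. A run fails if $W$ becomes empty.

\medskip\noindent{\bf 2. The operation ${\rm Guess}(U,l)$.}
For each $i\ge0$, let ${\cal N}_i$ be a maximal $(4^{-i}\eta_l/2)$-separated subset of $U(B(z,16^i\rho_l))$. Choose $i$ with probability $2^{-i-1}$, choose $\nu\in{\cal N}_i$ uniformly, and intersect $W$ with
\begin{equation}\label{cyl}
\{u:\|Uu-\nu\|\le4^{-i}\eta_l\}.
\end{equation}

\noindent{\bf 3. Iterative step.}
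If $\lfloor2^l|a^l|^2\rfloor\ne\lfloor2^l|z|^2\rfloor$ for some anchor $a^l$, delete the first such anchor and all later ones. Query $z$, and stop if it is an $\ep$-solution. Otherwise let $l$ be the number of anchors, which we call the {\it level} of the step.
\begin{itemize}
\item[a)] If $l\le L$, append $a^l=z$ and perform ${\rm Guess}(F(a^l)-F(a^{l-1}),l)$.
\item[b)] If $l=L+1$ and ${\rm dist}(z,T(z))>\ep$, intersect $W$ with the half-space $\{u:|u-P_{T(z)}z|\le|u-z|\}$.
\item[c)] Otherwise, take $y'\in T(z)$ with $\sigma(F(z)(y'-z))<-\ep$. Query $y=z+\frac\ep8(y'-z)$ and perform ${\rm Guess}(F(y)-F(a^L),L+1)$.
\end{itemize}
The sets ${\cal N}_i$ and the point $y'$ are selected by any fixed rule.

\begin{theorem}\label{main}
There is an absolute constant $c_1\ge2^{19}$ such that the following hold whenever $0<\ep\le(2c_1)^{-1/2}$.
\begin{itemize}
\item[i)] If $\dim Y<\infty$, then $\log N(\ep)\lesssim\ep^{-2}\log^2(1/\ep)\,\Lambda_Y(\ep^2/c_1)$.
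\item[ii)] If $\dim Y<\infty$, and $M,r_0>0$ satisfy
\begin{equation}\label{peak}
H_Y(r)\le M\min\{(r_0/r)^{1/2},(r_0/r)^{4/3}\},\qquad\forall r\ge\ep^2/c_1,
\end{equation}
then $\log N(\ep)\lesssim(1+Mr_0)\,\ep^{-2}$.
\item[iii)] If $Z$ is balanced, then $\log N(\ep)\gtrsim\ep^{-2}\Lambda_Z(c_1\ep^2)$.
\item[iv)] If $2\le\dim Y=m<\infty$, then $\ep^{-2}\lesssim\log N(\ep)\lesssim m\ep^{-2}$. If $\dim Y=\infty$, then $N(\ep)=\infty$.
\end{itemize}
The lower bounds hold even for $T\equiv K$, and for randomized methods which succeed with probability at least $1/2$.
\end{theorem}

The proof comes at the end of the section. We first analyze EMG, and then construct the hard problems.

\subsection{Analysis of the method}

The sets $W$ decrease. Hence, if $z'$ is a later value of $z$, then $\langle z,z'-z\rangle\ge0$, that is,
\begin{equation}\label{pyth}
|z'-z|^2\le|z'|^2-|z|^2.
\end{equation}
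In particular, the squares of the successive displacements of $z$ have sum at most $1$. Also, $|z-a^l|\le\rho_l$ for every anchor which survives the deletion. It follows that every call ${\rm Guess}(U,l)$ has
\begin{equation}\label{normU}
\|U\|\le4\rho_l.
\end{equation}
In case (a) this is immediate from P2. In case (c), $\|U\|\le\ep/4+\rho_L\le\ep/2\le4\rho_{L+1}$.

Fix $x^*\in WDS(f,T)$. We call a run {\it good} if each guess selects a set \eqref{cyl} containing $x^*$, with the least $i$ for which this is possible. Such an $i$ exists, since $x^*\in B(z,16^i\rho_l)$ for large $i$. By P3, the cuts in (b) also keep $x^*$. So $x^*\in W$ throughout a good run.

\begin{lemma}\label{count}
A good run makes at most $8\cdot2^l$ steps of level $l$. Hence it stops at an $\ep$-solution.
\end{lemma}

\begin{proof}
Let $l\le L$. Between two steps of level $l$, the anchor $a^l$ is deleted, so $\lfloor2^j|z|^2\rfloor$ increases for some $j\le l$. Then $\lfloor2^l|z|^2\rfloor$ increases too. There are therefore at most $2^l+1$ such steps.

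Since $256\ep^{-2}\le8\cdot2^{L+1}$, it remains to show that a step of level $L+1$ takes $z$ to a point $z'$ with $|z'-z|>\ep/16$. In case (b), $\ep<|z-P_{T(z)}z|\le2|z'-z|$. In case (c), $|y-z|\le\ep/4$ and $|y'-z|\le2$, so
\begin{equation}\label{deep}
\sigma\big(F(y)(y-z)\big)<\frac\ep8\Big(-\ep+\frac\ep2\Big)=-\frac{\ep^2}{16}.
\end{equation}
By \eqref{wd} and sublinearity, $\|F(y)(z-x^*)\|>\ep^2/16$.

Both $z$ and $x^*$ belong to the sets \eqref{cyl} chosen when the present anchors were appended. The corresponding operators have sum $F(a^L)$. Thus $\|F(a^L)(z-x^*)\|\le\ep^2/64$ by \eqref{par}. For $U=F(y)-F(a^L)$ we obtain $\|U(z-x^*)\|>3\ep^2/64$, while $\|U(z'-x^*)\|\le2\eta_{L+1}\le\ep^2/64$. Hence $\|U(z-z')\|>\ep^2/32$, and $\|U\|\le\ep/2$ gives the claim.
\end{proof}

A guess with a large index $i$ is unlikely, but it forces a long move.

\begin{lemma}\label{move}
If a guess of level $l$ in a good run has index $i\ge1$ and takes $z$ to $z'$, then $|z'-z|>16^{i-1}\rho_l$.
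\end{lemma}

\begin{proof}
By minimality of $i$, $\|Ux^*-\nu\|>4^{1-i}\eta_l$ for all $\nu\in{\cal N}_{i-1}$. By maximality of ${\cal N}_{i-1}$, it follows that $\|Ux^*-Uu\|>2\cdot4^{-i}\eta_l$ for all $u\in B(z,16^{i-1}\rho_l)$. But $z'$ and $x^*$ both lie in \eqref{cyl}, so $\|Ux^*-Uz'\|\le2\cdot4^{-i}\eta_l$.
\end{proof}

\begin{proposition}\label{upper}
Let $\varphi:(0,\infty)\to(0,\infty)$ be nonincreasing, with $r^{4/3}\varphi(r)$ nondecreasing. If $H_Y(r)\le\varphi(r)$ for all $r\ge2^{-19}\ep^2$, then
\begin{equation}\label{ub}
\log N(\ep)\lesssim\sum_{l=0}^{L+1}2^l\big(1+\varphi(p_l2^l\ep^2)\big).
\end{equation}
\end{proposition}

\begin{proof}
Consider a guess of level $l$ and index $i$ in a good run. By Lemma \ref{move} and \eqref{pyth},
\begin{equation}\label{index}
256^i\le1+256\cdot2^l|z'-z|^2\qquad\text{and}\qquad256^i\le256\cdot2^l.
\end{equation}
By \eqref{normU} and scaling, $\log\#{\cal N}_i\le H_Y(r)$ with $r=64^{-i}2^l\eta_l/8$. The second inequality in \eqref{index} gives $64^i\le64\cdot2^{3l/4}$, so $r\ge2^{-9}2^{l/4}\eta_l\ge2^{-19}\ep^2$. Also $r\ge2^{-13}64^{-i}p_l2^l\ep^2$. Since $64^{4/3}=256$, we get
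$$
H_Y(r)\le\varphi(r)\lesssim256^i\varphi(p_l2^l\ep^2).
$$
The negative logarithm of the probability of this guess is therefore
$$
(i+1)\log2+\log\#{\cal N}_i\lesssim256^i\big(1+\varphi(p_l2^l\ep^2)\big).
$$
By Lemma \ref{count} and the first inequality in \eqref{index}, the sum of $256^i$ over all guesses of level $l$ is at most $264\cdot2^l$. So a good run has probability at least $\exp(-I)$, where $I$ is an absolute multiple of the right side of \eqref{ub}. It has at most $S=8\cdot2^{L+2}$ steps.

Now explore deterministically all partial runs with at most $S$ steps and probability at least $\exp(-I)$. There are at most $\exp(I)$ of each length, and the next step of each uses at most two queries. One of them stops at an $\ep$-solution. Thus $N(\ep)\le2(S+1)\exp(I)$.
\end{proof}

\begin{remark}\label{strong}
If $DS(f,T)\ne\emptyset$, no anchors or guesses are needed. Use only (b) and (c), and replace the guess in (c) by the cut \eqref{cut} at $y$. Then \eqref{deep} gives $\sigma(F(y)(z'-z))<-\ep^2/16$, so $|z'-z|>\ep^2/16$. Hence $O(\ep^{-4})$ queries suffice, for every $Y$. In particular, $N(\ep)\lesssim\ep^{-4}$ if $\dim Y=1$.
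\end{remark}

\subsection{The hard problems}

We construct a polytope with many vertices and a single operator on it. Every vertex will satisfy the inequality in \eqref{wd} with a margin, except near that vertex. The margin then allows a perturbation which removes all approximate solutions except those near one hidden vertex.

Let $Z$ be balanced, $0<r\le2$ and $n\ge1$. Let $A$ be a finite subset of the unit ball of some $\re^d$, with $\#A\ge2$. Let $U:\re^d\to Z$ be linear, with
\begin{equation}\label{alph}
\|U\|\le1/r,\qquad1\le\|Ua-Ua'\|\le4\quad\text{for distinct }a,a'\in A.
\end{equation}
We consider words of length at most $n$ over the alphabet $A$. Those of length $n$ are called {\it leaves}. Let $X$ be the Euclidean space of vectors $\xi=(t,s)$ with a coordinate $t_v\in\re$ for each word $v$, and a block $s_v\in\re^d$ for each word $v$ which is not a leaf.

For a leaf $x$, define $\Phi(x)\in X$ by setting $t_v=1$ for each prefix $v$ of $x$, and $s_v=a$ for each prefix $va$ of $x$, where $a\in A$. All other entries are zero. Then $|\Phi(x)|^2\le2n+1$. Let $Q$ be the convex hull of these points. On $Q$ we have
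$$
t_\emptyset=1,\qquad t_v\ge0,\qquad t_v=\sum_{a\in A}t_{va},\qquad s_v=\sum_{a\in A}t_{va}\,a.
$$
By \eqref{alph}, the numbers $\delta_{va}=\|U(t_va-s_v)\|$ therefore satisfy
\begin{equation}\label{delta}
\delta_{va}\le4(t_v-t_{va}),\qquad\delta_{va}+\delta_{va'}\ge t_v\quad(a\ne a').
\end{equation}

Put $\theta=1/128$. Let $\omega$ increase linearly from $0$ to $1$ on $[1-3\theta,1-2\theta]$, and let $\psi$ do so on $[1-2\theta,1-\theta]$. Let $\chi$ decrease linearly from $1$ to $0$ on $[1/8,1/4]$. Extend the three functions continuously by constants. For $\xi\in Q$ and $\xi'=(t',s')\in X$, define
\begin{align*}
R(\xi)\xi'&=\sum_{v\text{ not a leaf}}\omega(t_v)\,U(t_vs'_v-t'_vs_v),\\
b(\xi)\xi'&=\sum_{u\ne\emptyset}\beta_ut'_u,\qquad\text{where }\ \beta_{va}=\big(\psi(t_v)-\psi(t_{va})\big)\chi(\delta_{va})\ge0,\\
\Gamma(\xi)\xi'&=64R(\xi)\xi'+\big(b(\xi)\xi'\big)e.
\end{align*}
We call a word $v$ {\it heavy} at $\xi$ if $t_v>1-2\theta$. Prefixes of heavy words are heavy, and there is at most one heavy word of each length.

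\begin{lemma}\label{tree}
i) For every leaf $x$ and every $\xi\in Q$,
\begin{equation}\label{margin}
\sigma\big(\Gamma(\xi)(\Phi(x)-\xi)\big)\ge\theta\big(1-\psi(t_x)\big).
\end{equation}
ii) For $\xi,\bar\xi\in Q$, we have $\|\Gamma(\xi)\|\lesssim\sqrt n/r$ and $\|\Gamma(\xi)-\Gamma(\bar\xi)\|\lesssim|\xi-\bar\xi|/r$.
\end{lemma}

\begin{proof}
If $\beta_{va}>0$, then $v$ is heavy and $\delta_{va}<1/4$. By \eqref{delta}, a heavy word $v$ has at most one letter $a$ with $\delta_{va}<1/4$. If $va$ is heavy, then $a$ is that letter, because $\delta_{va}\le8\theta=1/16$. So $\beta$ is supported on the prefixes of one leaf, and telescoping gives $\sum_u\beta_u\le1$.

i) Since $R(\xi)\xi=0$, the left side of \eqref{margin} equals
\begin{equation}\label{split}
64\,\sigma(q)+b(\xi)(\Phi(x)-\xi),\qquad\text{where }\ q=\sum_{va\text{ prefix of }x}\omega(t_v)\,U(t_va-s_v)\in Z.
\end{equation}
Suppose first that $x$ has a prefix $va$ with $v$ heavy and $\delta_{va}>1/8$. Its term in $q$ has norm greater than $1/8$. By \eqref{delta}, $t_{va}<1-4\theta$, so all later terms vanish. Again by \eqref{delta}, the norms of the earlier terms have sum at most $4(1-t_v)\le1/16$. Hence $\|q\|\ge1/16$, and $64\sigma(q)\ge2$ because $Z$ is balanced. As $b(\xi)(\Phi(x)-\xi)\ge-\sum_u\beta_u\ge-1$, the expression \eqref{split} is at least $1$.

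Suppose now that $\delta_{va}\le1/8$ for every prefix $va$ of $x$ with $v$ heavy. By the first paragraph and induction on the length, all heavy words are prefixes of $x$, and $\beta$ vanishes off the prefixes of $x$. On these prefixes $\beta_{va}=\psi(t_v)-\psi(t_{va})$, so $\sum_u\beta_u=1-\psi(t_x)$. Moreover, $\beta_u>0$ implies $t_u<1-\theta$. Therefore
$$
b(\xi)(\Phi(x)-\xi)=\sum_u\beta_u(1-t_u)\ge\theta\big(1-\psi(t_x)\big).
$$
Since $\sigma\ge0$ on $Z$, we obtain \eqref{margin}.

ii) On $Q$ we have $|t_v|,|s_v|\le1$. So $\omega(t_v)t_v$ and $\omega(t_v)s_v$ are Lipschitz functions of $(t_v,s_v)$, with an absolute constant. The Cauchy--Schwarz inequality gives $\|R(\xi)\|\lesssim|\xi|/r$ and $\|R(\xi)-R(\bar\xi)\|\lesssim|\xi-\bar\xi|/r$.

Each $\beta_{va}$ is a Lipschitz function of $(t_v,s_v,t_{va})$, with constant $\lesssim1/r$. For each $v$, at most two letters $a$ have $\beta_{va}\ne0$ at $\xi$ or at $\bar\xi$. Summing squares gives $|\beta(\xi)-\beta(\bar\xi)|\lesssim|\xi-\bar\xi|/r$. Finally, $|\beta|\le1$.
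\end{proof}

\begin{proposition}\label{lower}
There is an absolute constant $c_2>0$ with the following property. If \eqref{alph} holds and $\ep^2\le c_2r/n$, then a randomized method which finds an $\ep$-solution with probability at least $1/2$ needs at least $\frac12(\#A)^n-1$ queries, even for $T\equiv K$.
\end{proposition}

\begin{proof}
Let $G_0:\ell^2\to\ell^2$ be the projection onto the unit ball followed by the retraction of Theorem \ref{BS}. Then $|G_0(w)|=1$ and $\langle G_0(w),w\rangle\ge-1$ for all $w$. The map $G(w)=\theta r^{-1/2}G_0(r^{-1/2}w)$ has Lipschitz constant $\lesssim1/r$, and
\begin{equation}\label{G}
|G(w)|=\theta r^{-1/2},\qquad\langle G(w),w\rangle\ge-\theta.
\end{equation}
Identify $E$ with $X\times\ell^2$. The set $K_0=Q\times B(0,3\sqrt n)$ lies in $B(0,D)$, where $D=4\sqrt n$. For each leaf $x$, define on $K_0$
$$
F_x(\xi,w)(\xi',w')=-\Gamma(\xi)\xi'+\big(1-\psi(t_x)\big)\langle G(w),w'\rangle\,e.
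$$
By \eqref{margin} and \eqref{G}, the point $x^*=(\Phi(x),0)$ satisfies \eqref{wd} for $F_x$. By Lemma \ref{tree}(ii), there is an absolute constant $\kappa$ such that $F_x$ is $(\kappa/r)$-Lipschitz and bounded by $\kappa D/r$. So the operator $p\mapsto rF_x(Dp)/(\kappa D)$ on $K=K_0/D$ satisfies P1--P4. This rescaling multiplies the values of the bifunction by $r/(16\kappa n)$. We continue to describe points by their coordinates in $K_0$.

Let $F_\circ$ be given by the formula for $F_x$ with $\psi(t_x)$ replaced by $0$. If $x$ is not heavy at $\xi$, then $F_x(\xi,w)=F_\circ(\xi,w)$. In that case, for $\bar w=-3\sqrt n\,G(w)/|G(w)|$,
$$
\sigma\big(F_x(\xi,w)(0,\bar w-w)\big)\le-3\theta\sqrt{n/r}+\theta<-\theta\sqrt{n/r}.
$$
Take $c_2=(\theta/(16\kappa))^2$. After rescaling, the last value is at most $-\ep$. Hence $x$ is heavy at every $\ep$-solution of the problem defined by $F_x$.

Consider a method with at most $N$ queries. Fix its random choices and run it on $F_\circ$, stopping it if it exceeds this budget. At most $N+1$ leaves are heavy at a query or at the output. For every other leaf $x$, the run on $F_x$ is the same, and it fails. Averaging over the leaves and the random choices, we find a leaf for which the probability of success is at most $(N+1)/(\#A)^n$.
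\end{proof}

These operators take their values in a finite dimensional subspace of $Y$, and they extend to $E$ by composition with $P_K$. The resulting problems therefore satisfy B1--B4 of \cite{Moh} for the original norm of $Y$ as well.

\begin{proof}[\bf Proof of Theorem \ref{main}]
Take $c_1=\max\{2^{19},4/c_2\}$, and note that $\sum_{l\le L+1}2^l\lesssim\ep^{-2}$.

i) Apply Proposition \ref{upper} with $\varphi(r)=\Lambda_Y(\ep^2/c_1)/r$ and $p_l=1/(L+2)$. Use $L+2\lesssim\log(1/\ep)$ and $\Lambda_Y(\ep^2/c_1)\ge2\log2$.

ii) Let $\varphi$ be the right side of \eqref{peak}. Put $q_l=2^l\ep^2/r_0$ and $p_l=\frac1{25}\min\{q_l,1/q_l\}^{1/8}$. Then $\sum_lp_l\le\frac2{25}(1-2^{-1/8})^{-1}<1$, and
$$
2^l\varphi(p_l2^l\ep^2)=r_0\ep^{-2}q_l\,\varphi(p_lq_lr_0)\lesssim Mr_0\ep^{-2}\min\{q_l^{7/16},q_l^{-1/6}\}.
$$
The last factors have a bounded sum, so Proposition \ref{upper} gives the result.

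iii) Let $r\ge c_1\ep^2$, and let $A_0$ and $U_0$ be as in the definition of $H_Z(r)$, with $\#A_0\ge2$. We first pass to a subset satisfying \eqref{alph}. Let $P_j$ be the largest size of a $2^jr$-separated subset of $U_0(A_0)$. Let $M_j$ be the largest size of such a subset with diameter at most $2^{j+2}r$. A maximal $2^{j+1}r$-separated subset is a $2^{j+1}r$-net, so $P_j\le M_jP_{j+1}$. As $P_j=1$ for large $j$, we get $\log\#A_0\le\sum_{j\ge0}\log M_j$. Thus $\log M_j\ge2^{-j-1}\log\#A_0$ for some $j$.

Put $r'=2^jr$, and let $A\subset A_0$ be a set whose image realizes $M_j$. Then $\#A\ge2$, so $r'\le2$. The pair $A$, $U_0/r'$ satisfies \eqref{alph} with $r'$ in place of $r$, and $r'\log\#A\ge\frac r2\log\#A_0$. Apply Proposition \ref{lower} with $n=\lfloor c_2r'\ep^{-2}\rfloor\ge4$. Since $\frac12(\#A)^n-1\ge(\#A)^{n/2}$,
$$
\log N(\ep)\ge\frac n2\log\#A\ge\frac{c_2}8\,\ep^{-2}r\log\#A_0.
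$$
Now take the supremum over $r$, $A_0$ and $U_0$.

iv) Since $c_1\ep^2\le1/2$, both lower bounds follow from (iii) and Proposition \ref{bal}. By Proposition \ref{ent}(i), condition \eqref{peak} holds with $r_0=1$ and $M\asymp m$. This gives the upper bound.
\end{proof}

\section{Examples}\label{s4}

In the first three examples, $0<\ep\le(2c_1)^{-1/2}$.

\begin{example}[Norm cones]
Let $Z\ne\{0\}$ be a finite dimensional normed space. Take $Y=Z\times\re$, $C=\{(a,s):\|a\|_Z\le s\}$ and $e=(0,1)$. Then $\sigma(a,s)=\|a\|_Z+s$, so $Z$ is balanced. Cutting the range $[-1,1]$ of the last coordinate into intervals of length at most $r/2$ gives $H_Y(r)\le H_Z(r/2)+\log(1+4/r)$. Hence
$$
\Lambda_Z(c_1\ep^2)\lesssim\ep^2\log N(\ep)\lesssim\log^2(1/\ep)\,\Lambda_Z\big(\ep^2/(2c_1)\big).
$$
So for every norm cone the entropy determines the exponent, up to the logarithmic factor and the constants in its argument. We do not know whether that factor can always be removed.

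For the Lorentz cone in $\re^m$, $m\ge2$, the space $Z$ is Euclidean. Comparison of volumes gives $H_Z(1/2)\ge(m-1)\log2$. By Theorem \ref{main}(iii) and (iv), $\log N(\ep)\asymp m\ep^{-2}$.
\end{example}

\begin{example}[The orthant]
Let $C=\re^m_+$ with $m\ge2$. If $m\le\ep^{-4}$, then \eqref{peak} holds with $r_0=m^{-1/2}$ and $M\asymp m$. To see this, use Proposition \ref{ent}(ii) for $r\ge r_0$ and Proposition \ref{ent}(i) for $r<r_0$. If $m>\ep^{-4}$, then Proposition \ref{ent}(ii) gives \eqref{peak} with $r_0=\ep^2$ and $M\asymp\ep^{-4}\log(2m\ep^4)$. Theorem \ref{main}(ii) now gives the upper bounds in item (iii) of the introduction.

For the lower bounds, put $k=\lfloor m/2\rfloor$. The vectors $(a,-a)$ with $a\in\re^k$, padded with a zero if $m$ is odd, form a balanced subspace $Z$ isometric to $\ell_\infty^k$. Let $s=\min\{k,\lfloor(c_1\ep^2)^{-2}\rfloor\}$, so that $s\asymp\min\{m,\ep^{-4}\}$. Let $A$ consist of the vectors in $\re^k$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. They lie in the Euclidean unit ball, are $s^{-1/2}$-separated in $\ell^k_\infty$, and number at least $(2k/s)^s$. Therefore
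$$
\log N(\ep)\gtrsim\ep^{-2}\sqrt s\,\log(2k/s),
$$
which matches the upper bound in both ranges.
\end{example}

\begin{example}[The semidefinite cone]
Let $Y$ be the space of symmetric matrices of order $d$, with $2\le d\le\ep^{-4}$. Let $C$ be the positive semidefinite cone and $e$ the identity. Then $\sigma$ is the largest eigenvalue and $\|\cdot\|$ is the operator norm.

A $1/4$-net of the unit sphere with at most $9^d$ points $v$ satisfies $\|a\|/2\le\max_v|\langle av,v\rangle|\le\|a\|$. So Proposition \ref{ent}(ii) gives $H_Y(r)\lesssim dr^{-2}$. Together with Proposition \ref{ent}(i), this yields \eqref{peak} with $r_0=d^{-1/2}$ and $M\asymp d^2$.

Conversely, let $k=\min\{\lfloor d/2\rfloor,\lfloor(2c_1\ep^2)^{-2}\rfloor\}\asymp d$. The matrices $\left(\begin{smallmatrix}0&a\\a^t&0\end{smallmatrix}\right)$ with $a\in\re^{k\times k}$, padded with zeros, form a balanced subspace $Z$. The Frobenius norm of $a$ lies between $\|a\|$ and $\sqrt k\|a\|$. Comparison of volumes gives $H_Z(k^{-1/2}/2)\ge k^2\log2$. We conclude that $\log N(\ep)\asymp d^{3/2}\ep^{-2}$.
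\end{example}

Theorem \ref{BS} is specific to infinite dimension. Our last example shows that the hardness is not.

\begin{example}[Two criteria in finite dimension]\label{exfin}
Let $C=\re^2_+$ and $T\equiv K$. {\it There are absolute constants $c,k>0$ such that, for large $n$, every deterministic method needs at least $2^{cn}$ queries to find an $n^{-k}$-solution of the problems satisfying P1--P4 in a Euclidean space of dimension at most $n^k$.}

We use the lower bound of \cite{HPV} in the following form (see \cite{Bab}). There are absolute constants $\lambda,c'>0$ such that, for large $n$, finding $w$ with $\|h(w)-w\|_\infty\le c'$ requires at least $2^{c'n}$ values of $h$ in the worst case. Here $h$ ranges over the self-maps of $[0,1]^n$ which are $\lambda$-Lipschitz in the maximum norm.

In \eqref{alph} take $A=\{-1,1\}$, $Ua=(a,-a)/2$ and $r=2$. Then $\dim X<2^{n+2}$. For $\xi\in Q$, the vector $\xi$ and the two rows $\Gamma_1(\xi),\Gamma_2(\xi)\in X$ of $\Gamma(\xi)$ have $\ell^1$-norm $\lesssim n$. By the Johnson--Lindenstrauss lemma, applied to the coordinate vectors, there is a linear map $J$ from $X$ into a Euclidean space of dimension $O(n^{17})$ such that
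$$
|\langle Ju,Ju'\rangle-\langle u,u'\rangle|\le n^{-8}\|u\|_1\|u'\|_1.
$$
So $J$ changes the inner products and squared distances of the vectors above by $O(n^{-6})$.

Take a maximal subset of $Q$ whose images under $J$ are $n^{-2}$-separated. On these images, the maps $J\xi\mapsto J\Gamma_i(\xi)$ are $O(1)$-Lipschitz. Kirszbraun's theorem extends them to $O(1)$-Lipschitz maps $\Gamma'_i$ on $JQ$, and then $|\Gamma'_i(J\xi)-J\Gamma_i(\xi)|\lesssim n^{-2}$ for all $\xi\in Q$. For large $n$, \eqref{margin} gives
\begin{equation}\label{jl}
\max_{i=1,2}\langle\Gamma'_i(J\xi),J\Phi(x)-J\xi\rangle\ge\theta/2\qquad\text{whenever }t_x\le3/4.
\end{equation}

Let ${\bf 1}_x\in X$ be the coordinate vector of $t_x$, so that $\langle J{\bf 1}_x,J\xi\rangle=t_x+O(n^{-7})$. Let $\zeta_x(p)\in[0,1]$ increase linearly from $0$ to $1$ as $\langle J{\bf 1}_x,p\rangle$ goes from $0.6$ to $0.7$, and be constant on either side. At each $p\in JQ$, at most one leaf has $\zeta_x(p)>0$. On $JQ\times[0,1]^n$, let $F_\circ(p,w)$ have the rows
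$$
\Big(-\Gamma'_i(p),\ \frac\theta{2n}\big(w-h(w)\big)\Big),\qquad i=1,2,
$$
and put $F_x=(1-\zeta_x)F_\circ$. If $\zeta_x(J\xi)<1$, then $t_x\le3/4$. By \eqref{jl} and $\langle w-h(w),w\rangle\ge-n$, the point $(J\Phi(x),0)$ is a weak dual solution for $F_x$. Rescaling by factors polynomial in $n$ gives P1 and P2.

Fix $0<c<\min\{c',1\}$, and run on $F_\circ$ a method with fewer than $2^{cn}$ queries. Each query uses one value of $h$. So for some $h$ the output $(p,w)$ has $|w-h(w)|>c'$. Among the $2^n$ leaves there is one, $x$, for which $\zeta_x$ vanishes at every query and at the output. The run on $F_x$ is then the same. Before rescaling, both components of $F_x(p,w)(0,h(w)-w)$ are less than $-\theta(c')^2/(2n)$. Hence the output is not an $n^{-k}$-solution of the rescaled problem, provided that $k$ is a large enough absolute constant.
\end{example}

\begin{thebibliography}{99}
\small
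\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
\bibitem{Bab} Y. Babichenko, Query complexity of approximate Nash equilibria, J. ACM 63 (2016), Art. 36.
\bibitem{BS} Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439--445.
\bibitem{CP} B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, Invent. Math. 94 (1988), 479--504.
\bibitem{DL} C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277--310.
\bibitem{Gia} F. Giannessi, On Minty variational principle, in: New Trends in Mathematical Programming, Kluwer, 1998, 93--99.
\bibitem{Hau} Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes, Th\`ese, Universit\'e de Paris, 1968.
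\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379--416.
\bibitem{IM} A. N. Iusem, V. Mohebbi, Extragradient methods for vector equilibrium problems in Banach spaces, Numer. Funct. Anal. Optim. 40 (2019), 993--1022.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{Las} S. L\'aszl\'o, A primal-dual approach of weak vector equilibrium problems, arXiv:1704.06946.
\bibitem{MS} V. D. Milman, G. Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, 1986.
\bibitem{Moh} V. Mohebbi, Convergence analysis of the extragradient method for vector quasi-equilibrium problems, arXiv preprint, May 2021.
\bibitem{Sam} P. R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550.
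\bibitem{Sid} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.
\end{thebibliography}

\end{document}
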